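\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\iota}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\bin}{bin}

\begin{document}

\title{Two-Server Private Retrieval of Quantum States with Subpolynomial Communication\\ in the Visible Setting}
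\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the visible setting of quantum private information retrieval (QPIR), the servers hold descriptions of $f$ quantum states of $m$ qubits each, and a user obtains one of the states while keeping its index secret.
We consider one round of communication, classical queries, and two non-communicating servers with prior entanglement.
In the earlier protocols, the communication is either at least linear in $f$ or exponential in $m$.
We remove both costs at once, for arbitrary mixed states.
Our first protocol outputs the targeted state exactly, except for a failure of probability $\eps$ that the user notices, and its total communication is $m\log(1/\eps)f^{o(1)}$.
Our second protocol uses a recent classical construction of Ball, Podolskii, and Prior.
It has error $\eps$ and communication quasi-polynomial in $m+\log f+\log(1/\eps)$.
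In both protocols the index is perfectly hidden from each server, and even a user who sends dishonest queries obtains information on only one message.
We also show that, for honest users and $2f$-bit queries, the optimal download at any fixed error in $(0,1/2]$ is $\Theta(m)$, and that the capacity is at least $1/3$ for every $f$.
\end{abstract}

\section{Introduction}

\subsection{Backgrounds: Private information retrieval with two servers}

\subsubsection{Classical messages}
Private information retrieval (PIR) lets a user read one of $f$ messages while the servers learn nothing of which one is read.
Its basic question is how much communication this secrecy costs.
For one-bit messages and two servers, Chor et al.\ \cite{CGKS98} obtained $O(f^{1/3})$ bits.
Dvir and Gopi \cite{DG16}, building on matching vector codes \cite{Efr12}, reduced this to $2^{O(\sqrt{\log f\log\log f})}$.
Recently, Ball, Podolskii, and Prior \cite{BPP26} reached $2^{O((\log\log f)^2)}$.
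Their bound also holds for symmetric PIR \cite{GIKM00}, in which the other messages are hidden from the user.
For long classical messages, entangled servers with quantum answers achieve rate $1$ \cite{SH19}.

\subsubsection{Quantum messages}
Song and Hayashi \cite{SH21} introduced quantum PIR (QPIR) in which the messages are quantum states.
In their \emph{visible setting}, the servers know classical descriptions of the states.
They showed that with one server and one round, and without entanglement between the user and the server, no exact protocol beats downloading everything; see \cite{SLH23} for further one-server results.
They also showed that two entangled servers can perform symmetric QPIR (QSPIR) for pure states.
For dimension $d=2^m$, their protocol has a $2f$-bit upload and a stated average download of $4d^d\log d$ qubits.
They left open the construction of more efficient protocols for qudits and of protocols for mixed states.
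Hayashi and Song \cite{HS22} then treated mixed states, with a $2f$-bit upload and an $O(d^2)$-qubit download at any fixed success probability.

The user can also retrieve an approximate description of the state by classical PIR, but such a description has $\Omega(d)$ bits.
Thus each of these methods costs $\Omega(\min\{f,2^m\})$, whereas retrieval without secrecy needs only $m+\lceil\log f\rceil$.
Already for messages of $\log f$ qubits, none of them is sublinear in $f$.

\begin{table*}[t]
\centering
\caption{Two-server retrieval of one of $f$ states of dimension $d=2^m$ in the visible setting, at fixed error or failure probability}
\label{tab:results}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Protocol & States & Output on success & Upload & Download\\
\hline
Downloading all messages & Mixed & Exact & $0$ & $fm$\\
Song and Hayashi \cite{SH21} & Pure & Exact & $2f$ & $4d^d\log d$ (average)\\
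Hayashi and Song \cite{HS22} & Mixed & Exact & $2f$ & $O(d^2)$\\
Retrieving a description by \cite{BPP26} & Mixed & Approximate & $2^{O((\log\log f)^2)}$ & $\mathrm{poly}(d)\,2^{O((\log\log f)^2)}$\\
\hline
Theorem~\ref{theo:exact} & Mixed & Exact & $2^{O(\sqrt{\log f\log\log f})}$ & $m\,2^{O(\sqrt{\log f\log\log f})}$\\
Theorem~\ref{theo:quasi} & Mixed & Approximate & $2^{O((\log\log f)^2)}$ & $2^{O((\log\log f)^4+\log^2 m)}$\\
Theorem~\ref{theo:rate} & Mixed & Exact & $2f$ & $O(m)$\\
\hline
\end{tabular}
\end{table*}

\subsection{Contribution: subpolynomial communication for quantum messages}

We show that the savings of two-server PIR extend to quantum states.
Throughout, we work in the visible setting with one round, classical queries, and two non-communicating servers whose prior entanglement does not depend on the messages.
We bound communication and entanglement, and make no claim on computation time.
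Table~\ref{tab:results} compares the results.

\subsubsection{Exact retrieval with cost linear in $m$ and subpolynomial in $f$}
Theorem~\ref{theo:exact} gives a QSPIR protocol for all mixed states with cost
\[
m\log(1/\eps)\,2^{O(\sqrt{\log f\log\log f})}.
\]
The user either obtains the targeted state exactly or, with probability at most $\eps$, sees that the protocol has failed.

We first reduce the task to delivering a phase state $\sum_y e^{\ii\varphi_k(y)}\ket{y}$ of $O(m)$ qubits, where $k$ is the target index.
Reductions of this kind underlie one-query state synthesis, due to Irani et al.\ \cite{INNRY22} and Rosenthal \cite{Ros24}.
We use an exact version obtained from Kashin representations \cite{Kas77,LV10}.
Together with the protocol of \cite{SH21} for commuting unitaries, such a reduction already makes the download short.

The main difficulty is to make the queries short as well.
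Suppose that a classical protocol with short queries is run on the database $(\varphi_1(y),\ldots,\varphi_f(y))$ in superposition over $y$.
Its answers are functions of $y$ that the user cannot compute, so they remain entangled with $y$ and destroy the superposition.
We avoid this by evaluating each $\varphi_\ell$ at its own linear function of a larger register.
Every unwanted message is then removed in one of two ways.
Either its phase cancels between the servers, which is a condition over $\R$, or it acts on a tensor factor that the user discards, which is a condition over $\F_2$.
The construction of Frankl and Wilson \cite{FW81} ensures, in dimension $f^{o(1)}$, that one of the two conditions always holds.

\subsubsection{Approximate retrieval with quasi-polynomial overhead}
Theorem~\ref{theo:quasi} gives error $\eps$ at a cost that is quasi-polynomial in $m+\log f+\log(1/\eps)$.
For messages of $\mathrm{poly}\log f$ qubits and fixed error, the cost is $2^{O((\log\log f)^4)}$.
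Here we let the unwanted answer appear and then erase it.
The erasure is a second PIR, run in superposition, in which one server acts as the client and places its query at the other server by measuring the shared entanglement.
Both levels use the classical construction of \cite{BPP26}, on which Theorems~\ref{theo:exact} and \ref{theo:rate} do not depend.

\subsubsection{Optimal order of download and positive capacity}
Theorem~\ref{theo:rate} shows that with $2f$-bit queries the optimal download is $\Theta(m)$ at fixed error.
It also gives a protocol of download $3m+O_\eps(f)$.
Hence the capacity is at least $1/3$ for every $f$, while downloading all messages has rate $1/f$.
In Theorem~\ref{theo:rate}, the other messages are protected only against an honest user, as in \cite{SH21}.
In Theorems~\ref{theo:exact} and \ref{theo:quasi}, they are protected against arbitrary classical queries.

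Section~\ref{sec:prelim} collects notation and known tools, and Section~\ref{sec:main} states the model and the theorems.
Section~\ref{sec:red} gives the reductions common to our protocols.
Sections~\ref{sec:exact}, \ref{sec:quasi}, and \ref{sec:rate} prove the three theorems, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $[a]=\{1,\ldots,a\}$ and $\ii=\sqrt{-1}$.
Logarithms have base $2$.
We write $|\cdot|$ for the Euclidean norm and $\ip{\cdot}{\cdot}$ for the standard bilinear form over the field in use.
For a matrix $\mathsf{A}=\sum_{s,t}a_{st}\ket{s}\bra{t}$, put $\kket{\mathsf{A}}=\sum_{s,t}a_{st}\ket{s}\ket{t}$, so that
\begin{align}
(\mathsf{B}\otimes\mathsf{C}^\top)\kket{\mathsf{A}}=\kket{\mathsf{BAC}}.\label{eq:vec}
\end{align}
The \emph{maximally entangled state on a finite set} $\Omega$ is $|\Omega|^{-1/2}\sum_{x\in\Omega}\ket{x}\ket{x}$, and it counts as $\log|\Omega|$ ebits.
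Measuring it gives shared randomness, which we count in the same way.
The \emph{phase state} of $\varphi:\F_2^\mu\to\R$ is
\begin{align}
\ket{\Psi(\varphi)}=2^{-\mu/2}\sum_{y\in\F_2^\mu}e^{\ii\varphi(y)}\ket{y}.
\end{align}

We use Milman's form of Dvoretzky's theorem.

\begin{prop}[\cite{Mil71,FLM77}; see also \cite{AS17}]\label{prop:milman}
For every $\eta\in(0,1)$ there is $c(\eta)>0$ with the following property.
Let $\|\cdot\|$ be a norm on $\R^N$ with $\|w\|\le|w|$ for all $w$, and let $M$ be its mean on the Euclidean unit sphere.
For every positive integer $D\le c(\eta)M^2N$, there is a $D$-dimensional subspace on which $\|w\|\ge(1-\eta)M|w|$.
\end{prop}

The next result is used only for Theorem~\ref{theo:quasi}.

\begin{prop}[{\cite[Eq.~(1), Sec.~1.2, Theorem~11]{BPP26}}]\label{prop:bpp}
For every $N\ge16$ there are an odd prime $p$, an integer $\nu\ge1$, finite sets $\cR$ and $\cT$, bijections $\tau_x:\cR\to\cT$ for $x\in\{0,1\}^N$, and a map $\chi:\cT\to\F_p^\nu$, such that
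\[
\log|\cR|+\nu\log p\le 2^{O(\log^2N)}
\]
and the following holds.
For every $G:\{0,1\}^N\to\F_p$ there are maps $\alpha:\cT\to\F_p$ and $\beta:\cR\to\F_p^\nu$ with
\begin{align}
G(x)=\alpha(t)+\ip{\beta(r)}{\chi(t)}\quad\text{whenever }t=\tau_x(r).
\end{align}
\end{prop}

In \cite{BPP26}, $r$ is the shared randomness, $t$ is the prefix, and $\chi(t)$ lists the low-degree characters of the masked input.
The case of $\F_p$-valued $G$ follows from the Boolean case by taking linear combinations.

Finally, suppose that two servers hold bit strings $q_1$ and $q_2$, respectively, and have a secret bit and randomness in common.
A \emph{conditional disclosure} for a set $\cV$ of pairs consists of one message from each server to a user who knows $(q_1,q_2)$.
The user must recover the secret if $(q_1,q_2)\in\cV$, and otherwise the messages must be independent of the secret.
Its cost is the total length of the messages and the randomness.

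\begin{prop}\label{prop:cds}
$(a)$ If a Boolean formula of size $S$ decides membership in $\cV$, there is a conditional disclosure for $\cV$ of cost $O(S)$ \cite{GIKM00}.

$(b)$ If the strings have $N$ bits, there is one of cost $2^{O(\log^2N)}$ for every $\cV$ \cite{BPP26}.
\end{prop}

Part $(b)$ is \cite[Theorem~1]{BPP26} applied to the AND of the secret and the indicator of $\cV$.

\section{Definition and Main Theorems}\label{sec:main}

The messages are arbitrary density matrices $\rho_1,\ldots,\rho_f$ on $m\ge1$ qubits, and $d=2^m$.
Both servers know their descriptions.
The user has an index $k\in[f]$.
A \emph{protocol} has the following steps, each of which is performed once.

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Query}: The user samples bit strings $(q_1,q_2)$ of fixed lengths from a distribution determined by $k$, and sends $q_j$ to Server $j$.
\item \textbf{Entanglement Sharing}: The servers hold a bipartite state that is independent of the messages and the queries. The user has no part of it.
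\item \textbf{Answer}: Server $j$ applies a channel determined by $q_j$ and the messages, and sends its output $A_j$ to the user.
\item \textbf{Reconstruction}: From $A_1A_2$, $k$, and the queries, the user produces an $m$-qubit state or a failure symbol $\bot$.
\end{enumerate}
We consider the following conditions.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Correctness}: The protocol has \emph{error $\eps$} if, for all $k$ and all messages, the output is within trace distance $\eps$ of $\rho_k$. Here $\bot$ is orthogonal to the message space.
It is \emph{$\eps$-exact} if the output always equals $(1-\eps')\rho_k+\eps'\ket{\bot}\bra{\bot}$ for a constant $\eps'\le\eps$.
\item \textbf{User secrecy}: The distribution of each $q_j$ is independent of $k$.
A server receives nothing else, so this also covers a server that deviates arbitrarily.
\item \textbf{Server secrecy}: For each pair $(q_1,q_2)$ that the honest user with index $k$ can send, the state on $A_1A_2$ depends on the messages only through $\rho_k$.
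\item \textbf{Strong server secrecy}: In addition, for every pair of strings $(q_1,q_2)$ there is an index $k^*$, determined by the pair, such that the state on $A_1A_2$ depends on the messages only through $\rho_{k^*}$.
\end{itemize}
As in \cite{SH21}, server secrecy concerns the other messages and does not limit what the user learns about the targeted one.
A \emph{QSPIR protocol} is a protocol with user secrecy and server secrecy.
Its \emph{upload} is the number of query bits, and its \emph{download} is $\log\dim(A_1A_2)$, which includes all classical answers.
Its \emph{cost} is the sum of the upload, the download, and the number of shared ebits.

\begin{theo}\label{theo:exact}
Let $f\ge16$ and $0<\eps\le1/2$.
There is an $\eps$-exact QSPIR protocol with strong server secrecy and cost
\[
m\log(1/\eps)\,2^{O(\sqrt{\log f\log\log f})}.
\]
\end{theo}

\begin{theo}\label{theo:quasi}
Let $f\ge16$ and $0<\eps\le1/2$.
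There is a QSPIR protocol with error $\eps$, strong server secrecy, and cost
\[
2^{O\left((\log\log f)^4+\log^2(m+\log(1/\eps))\right)}.
\]
\end{theo}

\begin{theo}\label{theo:rate}
Let $f\ge2$ and $0<\eps\le1/2$.
There are $\eps$-exact QSPIR protocols with upload $2f$ and with download
\[
(a)\ \ (8m+O(1))\lceil\log(1/\eps)\rceil,\qquad (b)\ \ 3m+O_\eps(f),
\]
respectively.
Every protocol with error $\eps$ has download at least $m+\log(1-\eps)$.
\end{theo}

All implied constants are absolute, except that the one in $O_\eps$ depends on $\eps$.
Let $\mathrm{DC}(f,m,\eps)$ be the least download of a QSPIR protocol with error $\eps$, and define the capacity
\[
C_f=\lim_{\eps\to0}\liminf_{m\to\infty}\frac{m}{\mathrm{DC}(f,m,\eps)}.
\]
Theorem~\ref{theo:rate} gives the following.

\begin{coro}
$1/3\le C_f\le1$ for every $f\ge2$.
\end{coro}

\section{Common Reductions}\label{sec:red}

\subsection{From mixed states to phase states}

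Let $\mathsf{P}$ range over the $d^2$ Hermitian Pauli matrices on $m$ qubits, and expand $\sqrt{\rho}=d^{-1/2}\sum_{\mathsf{P}}\xi_{\mathsf{P}}\mathsf{P}$.
The coefficients are real because $\sqrt\rho$ is Hermitian, and their squares sum to $\Tr\rho=1$.
Thus they form a unit vector $\xi(\rho)\in\R^{d^2}$.
The unitary $\ket{\mathsf{P}}\mapsto d^{-1/2}\kket{\mathsf{P}}$ takes $\xi(\rho)$ to $\kket{\sqrt\rho}$, whose first marginal is $\rho$.
It therefore suffices to deliver the real pure state $\xi(\rho_k)$.

The next lemma is a block version of the Kashin representation \cite{Kas77,LV10}.
Let $\kappa_K=\mathbb{E}|g|/\sqrt K$ for a standard Gaussian vector $g\in\R^K$.
Then $\kappa_1=\sqrt{2/\pi}>3/4$.
Also $\kappa_K^2\ge1-1/K$, since the variance of $|g|$ is at most $1$.

\begin{lemm}\label{lemm:kashin}
For $K\ge1$ and $0<\kappa<\kappa_K$, there is $C\ge1$ with the following property.
Whenever $J\ge CD$, there is an isometry $\mathsf{L}:\R^D\to\R^J\otimes\R^K$ such that every unit vector $\xi\in\R^D$ satisfies
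\begin{align}
\mathsf{L}^\top\Bigl(J^{-1/2}\sum_{x\in[J]}\ket{x}\otimes z_x\Bigr)=\kappa\xi\label{eq:kashin}
\end{align}
for some $z_1,\ldots,z_J\in\R^K$ with $|z_x|\le1$.
\end{lemm}

\begin{proof}
For $w=\sum_x\ket{x}\otimes w_x$, put $\|w\|=J^{-1/2}\sum_x|w_x|$, so that $\|w\|\le|w|$.
Let $M$ be the mean of this norm on the sphere.
For a standard Gaussian vector $g\in\R^{JK}$,
\[
\kappa_K\sqrt{JK}=\mathbb{E}\|g\|=M\,\mathbb{E}|g|\le M\sqrt{JK},
\]
so $M\ge\kappa_K$.
Apply Proposition~\ref{prop:milman} with $1-\eta=\kappa/\kappa_K$.
For a constant $C$ depending only on $K$ and $\kappa$, it gives an isometry $\mathsf{L}$ with $\|\mathsf{L}v\|\ge\kappa|v|$ for all $v$.
As the $z_x$ range over the unit ball, the left side of \eqref{eq:kashin} ranges over a compact convex set with support function $v\mapsto\|\mathsf{L}v\|$.
This set therefore contains the ball of radius $\kappa$.
\end{proof}

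To \emph{apply} a contraction $\mathsf{W}$ means to perform the instrument with Kraus operators $\mathsf{W}$ (success) and $(\mathsf{I}-\mathsf{W}^\dagger\mathsf{W})^{1/2}$ (failure).

\begin{lemm}\label{lemm:phase}
$(a)$ For some $\mu=2m+O(1)$, there are a decoder and, for each $m$-qubit state $\rho$, a function $\varphi_\rho:\F_2^\mu\to\R$ with the following property.
On each of the inputs $\ket{\Psi(\pm\varphi_\rho)}$, the decoder succeeds with probability $9/16$ and then outputs $\rho$.

$(b)$ Let $p$ be an odd prime and $0<\eps\le1/2$.
For some $\mu=2m+\log(1/\eps)+O(1)$, there are a decoder and functions $G_\rho:\F_2^\mu\to\F_p$ with the following property.
On the input $\ket{\Psi(2\pi G_\rho/p)}$, the decoder succeeds with probability at least $1/9$ and then outputs a state within trace distance $\eps/2$ of $\rho$.
\end{lemm}

\begin{proof}
Use Lemma~\ref{lemm:kashin} with $K=1$, $\kappa=3/4$, $D=d^2$, and the least power of two $J\ge CD$.
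For each $\rho$, fix numbers $z_x\in[-1,1]$ representing $\xi(\rho)$.

$(a)$ Write $y=(x,s)\in[J]\times\{0,1\}$, and put $\varphi_\rho(x,s)=(-1)^s\arccos z_x$.
Projecting the last qubit of $\ket{\Psi(\pm\varphi_\rho)}$ on $\ket{+}=(\ket0+\ket1)/\sqrt2$ leaves $J^{-1/2}\sum_xz_x\ket{x}$.
Hence the contraction $\mathsf{L}^\top\otimes\bra{+}$ maps both inputs to $\frac34\xi(\rho)$.

$(b)$ Let $S$ be the least power of two with $S\ge12/\eps$.
For $g\in\{0,(p-1)/2\}$, the number $\cos(2\pi g/p)$ is $1$ or $-\cos(\pi/p)\le-1/2$.
We can therefore choose $g_{x,1},\ldots,g_{x,S}$ in this set so that
\[
\Bigl|\frac1S\sum_{j=1}^S\cos\frac{2\pi g_{x,j}}{p}-\frac{z_x}{2}\Bigr|\le\frac1S.
\]
Put $G_\rho(x,j,s)=(-1)^sg_{x,j}$.
The contraction $\mathsf{L}^\top\otimes\bra{+}^{\otimes(1+\log S)}$ maps the phase state to a vector within distance $1/S\le1/24$ of $\frac38\xi(\rho)$.
This vector has norm at least $1/3$.
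After normalization, it is within distance $16/(3S)<\eps/2$ of $\xi(\rho)$, which also bounds the trace distance.
\end{proof}

\subsection{From honest queries to arbitrary queries}

The following lemma is the method of \cite{GIKM00} combined with the quantum one-time pad \cite{AMTW00}.

\begin{lemm}\label{lemm:strong}
Consider a QSPIR protocol and a set $\cV$ of query pairs that contains all honest pairs.
Suppose that for each pair in $\cV$, the answers depend on only one message, whose index is determined by the pair.
If $\cV$ has a conditional disclosure of cost $\Gamma\ge1$, then strong server secrecy can be achieved with the same queries and output, at $O(\Gamma)$ times the cost.
\end{lemm}

\begin{proof}
Each server computes its answer, using a default query if its string is malformed.
It embeds the answer in qubits and applies a uniformly random Pauli matrix chosen with shared randomness.
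Each bit of the two keys is then disclosed conditionally on $\cV$, with fresh randomness.
For a pair outside $\cV$, the keys are independent of the disclosure messages, so the padded answers are completely mixed.
For a pair in $\cV$, the user can remove the pads, and the whole view is obtained from the original answers by a channel independent of the messages.
\end{proof}

\section{Exact QSPIR Protocol with Subpolynomial Communication}\label{sec:exact}

\subsection{Matching families over two fields}

A \emph{$(u,n)$-matching family} of size $f$ consists of vectors
\[
a_k\in\{0,1\}^u\subset\R^u,\quad b_k\in\R^u,\quad v_k,w_k\in\F_2^n\qquad(k\in[f])
\]
such that $\ip{a_k}{b_k}=1$ and $\ip{v_k}{w_k}=1$ for all $k$, and
\begin{align}
\ip{a_k}{b_\ell}=0\ \text{ or }\ \ip{v_k}{w_\ell}=0\qquad\text{for all }k\ne\ell.\label{eq:match}
\end{align}
The next construction is that of Frankl and Wilson \cite{FW81}, written for strings.
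Its interpretation by ranks over two fields is due to Alon \cite{Alo98}.

\begin{lemm}\label{lemm:fw}
Let $r\ge2$ be a power of two and $h=r^2-1$.
There is a $(u,u)$-matching family of size $r^h$ with $u\le r^{3r}$.
\end{lemm}

\begin{proof}
Index the family by strings $k\in[r]^h$.
Index the coordinates by the pairs $(I,z)$ with $I\subset[h]$, $|I|=r-1$, and $z\in[r]^I$.
There are $u=\binom{h}{r-1}r^{r-1}\le r^{3r}$ such pairs.
Let $a_k(I,z)$ be $1$ if $k$ restricted to $I$ equals $z$, and $0$ otherwise.
Let $v_k=a_k\bmod2$.

Let $\delta(k,\ell)$ be the Hamming distance, and consider
\[
P(\delta)=\prod_{j=1}^{r-1}\Bigl(1-\frac{\delta}{jr}\Bigr),\qquad B(\delta)=\binom{\delta+r-1}{r-1}.
\]
The polynomial $P$ is a real linear combination of $\binom{\delta}{0},\ldots,\binom{\delta}{r-1}$.
By Vandermonde's identity, $B$ is an integer linear combination of them.
For fixed $\ell$ and $j\le r-1$, the function
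\[
k\mapsto\binom{\delta(k,\ell)}{j}=\sum_{|I'|=j}\ \prod_{i\in I'}\mathbf{1}[k_i\ne\ell_i]
\]
is a sum of coordinates of $a_k$, because each product is a $\{0,1\}$-valued function of at most $r-1$ symbols of $k$.
Hence there are $b_\ell\in\R^u$ and $w_\ell\in\F_2^u$ such that, for all $k$,
\[
\ip{a_k}{b_\ell}=P(\delta(k,\ell)),\quad \ip{v_k}{w_\ell}=B(\delta(k,\ell))\bmod2.
\]
We have $P(0)=B(0)=1$.
By Lucas' theorem, $B(\delta)$ is odd only if $r$ divides $\delta$.
Since $P$ vanishes at every multiple of $r$ in $[h]$, \eqref{eq:match} follows.
\end{proof}

\subsection{Protocol from a matching family}

\begin{prot}\label{prot:match}
Fix a $(u,n)$-matching family of size $f$.
Let $\varphi_\ell=\varphi_{\rho_\ell}$ be given by Lemma~\ref{lemm:phase}$(a)$, and regard the elements of $\F_2^\mu$ as row vectors.
For $s\in\R^u$ and a matrix $X\in\F_2^{n\times\mu}$, define
\begin{align}
\theta_s(X)=\sum_{\ell=1}^f\ip{s}{b_\ell}\,\varphi_\ell(w_\ell^\top X).
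\end{align}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Query}:
The user draws $Q\in\{0,1\}^f$ uniformly and obtains $Q'$ by flipping its $k$-th bit.
Server 1 receives
\[
s=\sum_\ell Q_\ell a_\ell\in\mathbb{Z}^u,\qquad t=\sum_\ell Q_\ell v_\ell\in\F_2^n.
\]
Server 2 receives $(s',t')$, defined in the same way from $Q'$.

\item \textbf{Entanglement Sharing}:
The servers share the maximally entangled state on $\F_2^{n\times\mu}$ and independent uniform elements $\zeta\in\F_2^{n\times\mu}$ and $g_0\in\F_2^\mu$.

\item \textbf{Answer}:
Server 1 applies $\ket{X}\mapsto e^{\ii\theta_s(X)}(-1)^{\ip{\zeta}{X}}\ket{X}$ and sends its register together with $g=t^\top\zeta+g_0$.
Server 2 applies $\ket{X}\mapsto e^{-\ii\theta_{s'}(X)}\ket{X}$ and sends its register together with $g'=t'^\top\zeta+g_0$.

\item \textbf{Reconstruction}:
The user clears the second copy of $X$ by CNOT gates and relabels $\ket{X}$ as $\ket{X_0}\ket{y}$, where
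\begin{align}
y=w_k^\top X,\qquad X_0=X+v_ky.\label{eq:split}
\end{align}
The user discards $X_0$, applies $\ket{y}\mapsto(-1)^{\ip{g+g'}{y}}\ket{y}$, and runs the decoder of Lemma~\ref{lemm:phase}$(a)$.\QEDA
\end{enumerate}
\end{prot}

We analyze every query pair that satisfies
\begin{align}
s-s'=\sigma a_k,\qquad t+t'=v_k\label{eq:valid}
\end{align}
for some $k$ and some $\sigma\in\{1,-1\}$.
Honest pairs satisfy \eqref{eq:valid} with $\sigma=2Q_k-1$.

\begin{itemize}[leftmargin=1.5em]
\item \textbf{Correctness:}
Since $\ip{v_k}{w_k}=1$, the relabeling \eqref{eq:split} expresses the direct sum
\begin{align}
\F_2^{n\times\mu}=\{X_0\mid w_k^\top X_0=0\}\oplus\{v_ky\mid y\in\F_2^\mu\}.\label{eq:sum}
\end{align}
Let $\ell\ne k$.
If $\ip{a_k}{b_\ell}\ne0$, then $\ip{v_k}{w_\ell}=0$ by \eqref{eq:match}, and so $w_\ell^\top X=w_\ell^\top X_0$.
Therefore
\begin{align*}
\theta_s(X)-\theta_{s'}(X)&=\sigma\sum_\ell\ip{a_k}{b_\ell}\varphi_\ell(w_\ell^\top X)\\
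&=\sigma\varphi_k(y)+\vartheta(X_0),
\end{align*}
where $\vartheta(X_0)=\sigma\sum_{\ell\ne k}\ip{a_k}{b_\ell}\varphi_\ell(w_\ell^\top X_0)$.
Moreover, $g+g'=v_k^\top\zeta$, so $\ip{\zeta}{X}=\ip{\zeta}{X_0}+\ip{g+g'}{y}$.
After the relabeling, the state is thus proportional to the product
\begin{align}
&\Bigl(\sum_{X_0}e^{\ii\vartheta(X_0)}(-1)^{\ip{\zeta}{X_0}}\ket{X_0}\Bigr)\nonumber\\
&\quad\otimes\Bigl(\sum_ye^{\ii\sigma\varphi_k(y)}(-1)^{\ip{g+g'}{y}}\ket{y}\Bigr).\label{eq:product}
\end{align}
The decoder receives $\ket{\Psi(\sigma\varphi_k)}$, and it outputs $\rho_k$ with probability $9/16$.

\item \textbf{Secrecy:}
Each of $Q$ and $Q'$ is uniform, and each query is a fixed function of one of them.
This gives user secrecy.

The linear functional $\ip{\zeta}{\cdot}$ is uniform, so its restrictions to the two summands of \eqref{eq:sum} are independent and uniform.
The sum $g+g'$ describes the second restriction, and $g$ is uniform and independent of $\zeta$.
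Hence $(g,g')$ is uniform, and the first restriction remains uniform given $(g,g')$.
Averaging over it makes the first factor of \eqref{eq:product} completely mixed.
The second factor involves no message other than $\rho_k$.
The operations leading to \eqref{eq:product} are reversible and independent of the messages.
So the answers depend only on $\rho_k$ for every pair satisfying \eqref{eq:valid}.

\item \textbf{Communication complexity:}
The upload is at most $2u\lceil\log(f+1)\rceil+2n$ bits.
The download is $2(n+1)\mu$ qubits, and the servers share $(2n+1)\mu$ ebits.
\end{itemize}

Now run Steps 2--4 in $\lceil\log(1/\eps)\rceil$ parallel copies, with the same queries and with fresh entanglement and randomness, and output the first success.
The result is a one-round $\eps$-exact QSPIR protocol.

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
Let $r\ge2$ be the least power of two with $F:=r^{r^2-1}\ge f$.
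By minimality, $r^2\log r=O(\log f)$.
Hence $\log F=O(\log f)$, and the family of Lemma~\ref{lemm:fw} has
\[
\log u\le3r\log r=O\bigl(\sqrt{\log f\log\log f}\bigr).
\]
Extend the list of messages to length $F$ with a fixed dummy state.
The repeated Protocol~\ref{prot:match} then has cost $O(u\log F+um\log(1/\eps))$.

Let $\cV$ be the set of pairs that satisfy \eqref{eq:valid} for some $k$ and $\sigma$.
Put $c=s-s'$.
A pair lies in $\cV$ if and only if the following four conditions hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item All entries of $c$ lie in $\{0,1\}$, or all lie in $\{0,-1\}$.
\item For each $I$, some entry $c(I,z)$ is nonzero.
\item If $c(I,z)$ and $c(I',z')$ are nonzero, then $z$ and $z'$ agree on $I\cap I'$.
\item $t+t'=c\bmod2$.
\end{enumerate}
Indeed, (ii) and (iii) say that the nonzero entries are exactly the restrictions of one string $k$.
These conditions are expressed by a formula of size $\mathrm{poly}(u,\log F)$ in the query bits.
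Proposition~\ref{prop:cds}$(a)$ and Lemma~\ref{lemm:strong} now give strong server secrecy at the stated cost.
\end{proof}

\section{QSPIR Protocol with Quasi-Polynomial Overhead}\label{sec:quasi}

We use two instances of Proposition~\ref{prop:bpp}.
The first retrieves the phase, and the second erases the answer left by the first.
Their primes need not be equal.

For the first instance, let $N=\max\{16,\lceil\log f\rceil\}$, identify $[f]$ with a subset of $\{0,1\}^N$, and take $(p,\nu,\cR,\cT,\tau,\chi)$ from the proposition.
Put $\omega=e^{2\pi\ii/p}$.
Let $G_\ell=G_{\rho_\ell}$ be given by Lemma~\ref{lemm:phase}$(b)$, with $G_\ell=0$ for unused $\ell$.
Applying the proposition to $\ell\mapsto G_\ell(y)$ for each $y\in\F_2^\mu$, we obtain
\begin{align}
G_k(y)=\alpha(t,y)+\ip{\beta(r,y)}{\chi(t)}\quad\text{if }t=\tau_k(r).\label{eq:first}
\end{align}

For the second instance, fix an injection $\bin:\F_p^\nu\to\{0,1\}^h$ with $h=\lceil\nu\log p\rceil$.
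Encode the triples $(r,\lambda,y)\in\cR\times\F_p^\nu\times\F_2^\mu$ as distinct strings of length
\[
N'=\max\{16,\lceil\log|\cR|\rceil+h+\mu\},
\]
and take $(p',\nu',\cR',\cT',\tau',\chi')$ from the proposition for $N'$.
Regard $\{0,1\}$ as a subset of $\F_{p'}$.
Apply the proposition to each of the $h$ bits of the function $(r,\lambda,y)\mapsto\bin(\beta(r,y)+\lambda)$, extended by zero to unused strings.
This gives $\alpha':\cT'\to\F_{p'}^h$ and $\beta':\cR'\to\F_{p'}^{h\times\nu'}$ with
\begin{align}
\bin(\beta(r,y)+\lambda)=\alpha'(t')+\beta'(r')\chi'(t')\label{eq:second}
\end{align}
if $t'=\tau'_{r,\lambda,y}(r')$.
The functions $\alpha,\beta,\alpha',\beta'$ are chosen from the messages alone, so both servers know them.
The maps $\tau,\chi,\tau',\chi'$ are public.

\begin{prot}\label{prot:erase}
With the above notation, the protocol is as follows.
\begin{enumerate}[leftmargin=1.5em]
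\item \textbf{Query}:
The user draws $r\in\cR$ uniformly, sends $t=\tau_k(r)$ to Server 1, and sends $r$ to Server 2.

\item \textbf{Entanglement Sharing}:
The servers share the maximally entangled state on $\F_2^\mu\times\F_p^\nu\times\cT'$, with basis $\ket{y,c,t'}$, and a uniform matrix $\Pi\in\F_{p'}^{h\times\nu'}$.

\item \textbf{Answer}:
Server 1 applies the isometry
\begin{align*}
\ket{y,c,t'}\mapsto{}&\omega^{\alpha(t,y)+\ip{c}{\chi(t)}}\\
&\cdot\ket{y,\ \bin(c)-\alpha'(t')-\Pi\chi'(t'),\ t'}
\end{align*}
and sends the three registers.

Server 2 applies the unitary $\ket{y,c,t'}\mapsto\ket{y,\lambda,r'}$, where
\[
\lambda=c-\beta(r,y),\qquad r'=(\tau'_{r,\lambda,y})^{-1}(t').
\]
It measures $\lambda$ and $r'$.
It then sends the register $y$ together with $\lambda$, $r'$, and $B=\beta'(r')-\Pi$.

\item \textbf{Reconstruction}:
Put $t'_y=\tau'_{r,\lambda,y}(r')$.
Controlled on the register $y$ from Server 2, the user clears the values $y$, $B\chi'(t'_y)$, and $t'_y$ from the three registers of Server 1.
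The user runs the decoder of Lemma~\ref{lemm:phase}$(b)$ on the remaining register.\QEDA
\end{enumerate}
\end{prot}

\begin{itemize}[leftmargin=1.5em]
\item \textbf{Correctness:}
The operations of the two servers commute, so we let Server 2 act first.
For each $y$, the map $(c,t')\mapsto(\lambda,r')$ is a bijection.
Hence the outcome $(\lambda,r')$ is uniform, and the state after the measurement is
\[
2^{-\mu/2}\sum_y\ket{y,\ \beta(r,y)+\lambda,\ t'_y}\otimes\ket{y}.
\]
By \eqref{eq:first}, Server 1 multiplies the term $y$ by $\omega^{G_k(y)}\omega^{\ip{\lambda}{\chi(t)}}$, and the last factor is a global phase.
By \eqref{eq:second}, it changes the middle register to $(\beta'(r')-\Pi)\chi'(t'_y)$.
The user therefore receives
\begin{align}
2^{-\mu/2}\sum_y\omega^{G_k(y)}\ket{y,\ B\chi'(t'_y),\ t'_y}\otimes\ket{y}.\label{eq:clean}
\end{align}
The user can compute $t'_y$ and $B\chi'(t'_y)$ from $y$ without knowing the messages.
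So Step 4 passes $\ket{\Psi(2\pi G_k/p)}$ to the decoder.

\item \textbf{Secrecy:}
Both $r$ and $\tau_k(r)$ are uniform, which gives user secrecy.
For a fixed honest query pair, the classical answer $(\lambda,r',B)$ is uniform.
Given this answer, the state \eqref{eq:clean} depends on the messages only through $G_k$.
This gives server secrecy.

\item \textbf{Communication complexity:}
The upload is $2^{O(\log^2N)}=2^{O((\log\log f)^2)}$.
Since $h,\mu\le N'$, every register and every classical answer has length $2^{O(\log^2N')}$.
Here
\[
\log N'=O\bigl((\log\log f)^2+\log(m+\log(1/\eps))\bigr).
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{theo:quasi}]
Run Steps 2--4 of Protocol~\ref{prot:erase} in $\lceil9\ln(2/\eps)\rceil$ independent parallel copies with the same queries, and output the first success.
The probability that all copies fail is at most $\eps/2$, and a successful copy has error at most $\eps/2$.
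Let $\cV$ be the set of honest query pairs.
By Proposition~\ref{prop:cds}$(b)$, it has a conditional disclosure of cost $2^{O((\log\log f)^4)}$.
Lemma~\ref{lemm:strong} then gives strong server secrecy at the stated cost.
\end{proof}

\section{QSPIR Protocols with Constant Rate}\label{sec:rate}

Parallel repetition multiplies the download by $\log(1/\eps)$, so it gives no positive rate as $\eps\to0$.
We instead raise the success probability of a single copy by taking $K$ large in Lemma~\ref{lemm:kashin}.
The vectors $z_x$ are encoded with anticommuting matrices, as in Zhu's masking of real states \cite{Zhu21}.
One answer is then shortened by coherent erasure \cite{HS10}.

Let $K>1/\eps$ be an integer and $\kappa=\sqrt{1-\eps}$, so that $\kappa<\kappa_K$.
Apply Lemma~\ref{lemm:kashin} with $D=d^2$ and the least power of four $J\ge CD$.
Let the vectors $z_{\ell,x}=(z_{\ell,x,1},\ldots,z_{\ell,x,K})$ represent $\xi(\rho_\ell)$, and put $z_{\ell,x,0}=(1-|z_{\ell,x}|^2)^{1/2}$.
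Let $\gamma_0,\ldots,\gamma_K$ be pairwise anticommuting Hermitian Pauli matrices of dimension $E=2^{\lceil K/2\rceil}$.
Then
\begin{align}
\mathsf{U}_{\ell,x}=\sum_{i=0}^Kz_{\ell,x,i}\gamma_i
\end{align}
is Hermitian and satisfies $\mathsf{U}_{\ell,x}^2=\mathsf{I}$.
Let $\mathsf{P}_1,\ldots,\mathsf{P}_J$ be the Hermitian Pauli matrices of dimension $\sqrt J$.

\begin{prot}\label{prot:rate}
With the above notation, the protocol is as follows.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Query}:
The user sends the strings $Q$ and $Q'$ of Protocol~\ref{prot:match} to Server 1 and Server 2, respectively.

\item \textbf{Entanglement Sharing}:
The servers share the maximally entangled state on $[J]$, with basis $\ket{x}$, and $f$ pairs in the state $E^{-1/2}\kket{\mathsf{I}_E}$.

\item \textbf{Answer}:
For each $\ell$, controlled on their copies of $x$, Server 1 applies $\mathsf{U}_{\ell,x}^{Q_\ell}$ and Server 2 applies $(\mathsf{U}_{\ell,x}^\top)^{Q'_\ell}$ to their halves of the $\ell$-th pair.
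Server 1 sends all of its registers.
Server 2 applies the unitary $\ket{x}\mapsto J^{-1/4}\kket{\mathsf{P}_x}$, whose output is a pair of registers $YY'$.
It keeps $Y'$ and sends everything else.

\item \textbf{Reconstruction}:
Controlled on $x$, the user applies $\mathsf{P}_x$ to $Y$ and then discards $Y$.
In the $k$-th pair, the user relabels the orthonormal vectors $E^{-1/2}\kket{\gamma_i}$ as $\ket{i}$.
The user applies the contraction $\mathsf{L}^\top$, extended by zero on $i=0$, to the registers $(x,i)$.
On success, the user converts $\xi(\rho_k)$ to $\rho_k$.\QEDA
\end{enumerate}
\end{prot}

\begin{itemize}[leftmargin=1.5em]
\item \textbf{Correctness:}
By \eqref{eq:vec}, for each $x$ the $\ell$-th pair becomes $E^{-1/2}\kket{\mathsf{U}_{\ell,x}^{Q_\ell+Q'_\ell}}$.
This is $E^{-1/2}\kket{\mathsf{I}}$ for $\ell\ne k$ and $E^{-1/2}\kket{\mathsf{U}_{k,x}}$ for $\ell=k$.
After the controlled $\mathsf{P}_x$, the state of $YY'$ is independent of $x$.
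The user thus holds
\[
J^{-1/2}\sum_{x\in[J]}\sum_{i=0}^Kz_{k,x,i}\ket{x}\ket{i}.
\]
By \eqref{eq:kashin}, the user obtains $\xi(\rho_k)$ with probability $\kappa^2=1-\eps$.

\item \textbf{Secrecy:}
Each query is uniform.
For an honest query pair, the entire state after Step 3 involves no message other than $\rho_k$.

\item \textbf{Communication complexity:}
The upload is $2f$.
The download is $\frac32\log J+2f\log E=3m+O_\eps(f)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
Protocol~\ref{prot:rate} proves $(b)$.
For $(a)$, use the repeated Protocol~\ref{prot:match} with the $(f,1)$-matching family in which $a_k=b_k$ is the $k$-th unit vector and $v_k=w_k=1$.
Then $s=Q$ and $t$ is the parity of $Q$, so it suffices to upload $Q$ and $Q'$.
Each copy has download $4\mu=8m+O(1)$.

For the lower bound, fix $k$ and the other messages, and let $\rho_k=\ket{x}\bra{x}$ with $x\in[d]$ uniform.
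By measuring the output, the user finds $x$ with probability at least $1-\eps$.
For a fixed query pair, let $\sigma_x$ be the state on $A_1A_2$, and let $\mathsf{M}_x$ be the POVM element for the guess $x$.
The probability of a correct guess is
\[
\frac1d\sum_x\Tr\mathsf{M}_x\sigma_x\le\frac1d\sum_x\Tr\mathsf{M}_x\le\frac{\dim(A_1A_2)}{d}.
\]
The queries are independent of $x$, so averaging over them gives $\dim(A_1A_2)\ge(1-\eps)d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Two entangled servers that know descriptions of $f$ mixed states of $m$ qubits can deliver one of them in one round, with perfect user secrecy and strong server secrecy.
At fixed failure probability, exact retrieval costs $m f^{o(1)}$.
At fixed error, approximate retrieval has a cost quasi-polynomial in $m+\log f$.
For honest users, the capacity is at least $1/3$ for any number of messages.

Several questions remain.
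We do not know whether one protocol can be both linear in $m$ and quasi-polylogarithmic in $f$.
By Section~\ref{sec:exact}, matching families of quasi-polylogarithmic dimension would give such a protocol for honest users.
The exact value of $C_f$ is not determined here.
Our exact protocols also have a small probability of failure, and it is open whether exact retrieval without any failure is possible at a comparable cost.

\begin{thebibliography}{99}

\bibitem{CGKS98} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{DG16} Z.~Dvir and S.~Gopi, ``2-server PIR with subpolynomial communication,'' \emph{J. ACM}, vol.~63, no.~4, 2016.

\bibitem{Efr12} K.~Efremenko, ``3-query locally decodable codes of subexponential length,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, 2012.

\bibitem{BPP26} M.~Ball, V.~Podolskii, and M.~Prior, ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483, 2026.

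\bibitem{GIKM00} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin, ``Protecting data privacy in private information retrieval schemes,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~3, 2000.

\bibitem{SH19} S.~Song and M.~Hayashi, ``Capacity of quantum private information retrieval with multiple servers,'' arXiv:1903.10209, 2019.

\bibitem{SH21} S.~Song and M.~Hayashi, ``Quantum private information retrieval for quantum messages,'' arXiv:2101.09041, 2021.

\bibitem{SLH23} S.~Song, F.~Le~Gall, and M.~Hayashi, ``Prior entanglement exponentially improves one-server quantum private information retrieval for quantum messages,'' arXiv:2304.05125, 2023.

\bibitem{HS22} M.~Hayashi and S.~Song, ``Two-server oblivious transfer for quantum messages,'' arXiv:2211.03308, 2022.

\bibitem{INNRY22} S.~Irani, A.~Natarajan, C.~Nirkhe, S.~Rao, and H.~Yuen, ``Quantum search-to-decision reductions and the state synthesis problem,'' in \emph{Proc. Computational Complexity Conference}, 2022.

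\bibitem{Ros24} G.~Rosenthal, ``Efficient quantum state synthesis with one query,'' in \emph{Proc. SODA}, 2024; arXiv:2306.01723.

\bibitem{Kas77} B.~S.~Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, 1977.

\bibitem{LV10} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, 2010.

\bibitem{FW81} P.~Frankl and R.~M.~Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, 1981.

\bibitem{Mil71} V.~D.~Milman, ``A new proof of the theorem of A.~Dvoretzky on sections of convex bodies,'' \emph{Funct. Anal. Appl.}, vol.~5, 1971.

\bibitem{FLM77} T.~Figiel, J.~Lindenstrauss, and V.~D.~Milman, ``The dimension of almost spherical sections of convex bodies,'' \emph{Acta Math.}, vol.~139, 1977.

\bibitem{AS17} G.~Aubrun and S.~J.~Szarek, \emph{Alice and Bob Meet Banach}. American Mathematical Society, 2017, ch.~7.

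\bibitem{AMTW00} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, ``Private quantum channels,'' in \emph{Proc. FOCS}, 2000.

\bibitem{Alo98} N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18, 1998.

\bibitem{Zhu21} H.~Zhu, ``Hiding and masking quantum information in complex and real quantum mechanics,'' \emph{Phys. Rev. Research}, vol.~3, 033176, 2021.

\bibitem{HS10} A.~W.~Harrow and P.~W.~Shor, ``Time reversal and exchange symmetries of unitary gate capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, 2010.

\end{thebibliography}

\end{document}
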